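# Estimating Expected Signatures: A Short Proof and a Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In practice, the expected signature of a stochastic process is estimated from piecewise linear interpolations of discrete observations. Lucchese, Pakkanen and Veraart (2025) justified this by an $L^m$ convergence theorem with four alternative sets of hypotheses, from which they derived consistency and asymptotic normality. We give one short proof for all four cases. Dividing one discrete signature by another turns their difference into an adapted sum, which a single martingale inequality controls at every level. The proof needs no nesting or summability condition on the partitions. It gives the stated rate for all parameter values at which that rate is true. For the remaining values, all in the fourth case, we give a counterexample and the optimal replacement. The consistency and asymptotic normality theorem is recovered in full.

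## 1. Introduction

The signature of a path (Chen, 1954) is the sequence of its iterated integrals. Let $\mathbb X=\{\mathbf X_t,\ t\in[0,T]\}$ be a continuous $\mathbb R^d$-valued process with increments $\mathbf X_{s,t}=\mathbf X_t-\mathbf X_s$, and let $\mathbb X^\pi$ be its linear interpolation over a partition $\pi$. The signature of $\mathbb X^\pi$ is a time-ordered product of tensor exponentials,

$$
S(\mathbb X^\pi)_{[0,t]}=\prod_{[u,v]\in\pi,\ v\le t}e^{\mathbf X_{u,v}},\qquad t\in\pi. \tag{1}
$$

For many processes of unbounded variation, rough path theory defines $S(\mathbb X)_{[0,T]}$ as a limit in probability of these products (Lyons et al., 2007; Friz and Victoir, 2010). To estimate $\phi(T)=\mathbb E[S(\mathbb X)_{[0,T]}]$ by averaging discrete signatures, one also needs convergence of moments, with a rate.

Such rates have been obtained along two lines. The first exploits a particular law. Friz and Riedel (2014) and Huber (2026) treat Gaussian processes, and Abi Jaber et al. (2026) treat Brownian motion. The general finite-sample bound of Schenck (2026) takes a discretization rate as an input.

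The second line assumes only bounds on moments and conditional moments of increments. It is due to Lucchese, Pakkanen and Veraart (2025), hereafter LPV. Their Theorem 2.8 gives $L^m$ convergence of (1), and their Theorem 2.10 deduces the asymptotics of the estimator. We know of no other proof in this generality. LPV insert points into a partition and expand the change in the signature level by level. Each local error is then multiplied by a signature of the past and by a signature of the future. The future factor leads to two separate arguments, one conditioning on both sides of an interval and the other using a second, causal expansion.

The first contribution of this paper is to remove the future factor. If $Y$ and $Z$ are the signatures over the finer and the coarser partition, the increments of $YZ^{-1}$ are adapted. Moreover, each level of $Z^{-1}$ has the same norm as that level of $Z$. One induction then covers all four cases.

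The second contribution is a correction. The rate stated in case (iv) of Theorem 2.8 of LPV is false for some parameter values. We determine exactly which, and show that their Theorem 2.10 holds nevertheless.

Several ingredients are borrowed. Inserting one point per interval and splitting the resulting sum into a drift and a martingale is the method of Lê (2020), also used by LPV. Lemma A.1 is a variant of dyadic allocation (Yaskov, 2018; Lê, 2020, Lemma 2.14). Passing to $YZ^{-1}$ is the classical variation of constants. Our counterexample adds a random shift to the Cantor time change in Appendix C.1 of LPV. Separating the bias of the estimator from its fluctuation follows Huber (2026) and Schenck (2026).

## 2. Theory

Partitions are finite and deterministic, and $|\pi|$ denotes the mesh. Fix a finite collection of words $\mathbf I$ of maximal length $k$, fix $m\ge2$, and set $p=mk$. Interpolation does not change levels zero and one at time $T$, so in the error bounds we take $k\ge2$, and hence $p\ge4$.

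We work in the tensor algebra truncated at level $k$. We write $g^j$ for level $j$ of an element $g$, and $g^{\mathbf I}$ for its coordinates indexed by $\mathbf I$. Each level carries the Euclidean norm $|\cdot|$, so that $|x\otimes y|=|x||y|$. The $L^q$ norm is $\|\cdot\|_q$, with $p/0=\infty$. Constants implicit in $\lesssim$ never depend on partitions or on points in time.

LPV work with *canonical geometric* processes, whose lifted interpolations converge in probability in a rough path metric. We use only the following part of their hypotheses, which we assume throughout. There is a *signature-defining* sequence of partitions, that is, one with $|\pi_n|\to0$ and

$$
S(\mathbb X^{\pi_n})_{[0,T]}\xrightarrow{\ \mathbb P\ }S(\mathbb X)_{[0,T]}. \tag{2}
$$

### 2.1 In-fill asymptotics

Let $\mathcal F_{s,t}$ be sigma-algebras that increase with the interval $[s,t]$, such that $\mathbf X_{s,u}$ is $\mathcal F_{s,t}$-measurable for $u\in[s,t]$. Write $\mathbb E_s$ for conditioning on $\mathcal F_{0,s}$, and $\mathbb E_{s,t}$ for conditioning on $\mathcal F_{0,s}\vee\mathcal F_{t,T}$.

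**Assumption 2.1.** Each result uses some of the following bounds, required for all $0\le s<u<t\le T$.

- (A$\alpha$) $\ \|\mathbf X_{s,t}\|_p\lesssim|t-s|^\alpha$.
- (A$\beta$) $\ \|\mathbb E_{s,t}[\mathbf X_{s,u}\otimes\mathbf X_{u,t}]\|_{p/2}\lesssim|t-s|^\beta$.
- (A$\gamma$) $\ \|\mathbb E_{s,t}[\mathbf X_{s,u}\otimes\mathbf X_{u,t}^{\otimes2}]\|_{p/3}+\|\mathbb E_{s,t}[\mathbf X_{s,u}^{\otimes2}\otimes\mathbf X_{u,t}]\|_{p/3}\lesssim|t-s|^\gamma$.
- (A$\delta$) $\ \|\mathbb E_s[\mathbf X_{s,t}]\|_p\lesssim|t-s|^\delta$.
- (B$\beta$) $\ \|\mathbb E_s[\mathbf X_{s,u}\otimes\mathbf X_{u,t}]\|_{p/2}\lesssim|t-s|^\beta$.

The first four are those of LPV. The last conditions only on the past, and follows from (A$\beta$) by the tower property.

**Theorem 2.2.** *Assume (A$\alpha$) with $\alpha>1/4$ and (B$\beta$) with $\beta>1$. Set*

$$
\kappa=\frac{p\alpha-1}{p-2},\qquad\eta=(\beta-1)\wedge\kappa .
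$$

*Then, for every partition $\pi$ of $[0,T]$ and $1\le j\le k$,*

$$
\big\|S^j(\mathbb X^\pi)_{[0,T]}-S^j(\mathbb X)_{[0,T]}\big\|_{p/j}\lesssim|\pi|^\eta .
$$

*Proof.* See Appendix A.1.

The four cases of LPV, with the exponent $\epsilon$ they attach to each, are as follows.

| Case | Hypotheses | $\epsilon$ |
|---|---|---|
| (i) | (A$\alpha$); $\alpha>1/2$ | $2\alpha-1$ |
| (ii) | (A$\alpha$), (A$\delta$); $\alpha=1/2$, $\delta\ge1$ | $(2\alpha-\frac12)\wedge(\alpha+\delta-1)=\frac12$ |
| (iii) | (A$\alpha$), (A$\beta$); $\frac13<\alpha\le\frac12$, $\beta>1$ | $(3\alpha\wedge\beta)-1$ |
| (iv) | (A$\alpha$), (A$\beta$), (A$\gamma$); $\frac14<\alpha\le\frac13$, $\beta,\gamma>1$ | $(4\alpha\wedge\beta\wedge\gamma)-1$ |

Their Theorem 2.8 concerns refining, signature-defining partitions with $\sum_n|\pi_n|^\epsilon<\infty$. It asserts that the coordinates $\mathbf I$ in (2) converge in $L^m$, at rate $\mathcal O(\sum_{n'\ge n}|\pi_{n'}|^\epsilon)$.

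**Corollary 2.3.** *Assume one of (i)–(iv). Put $\epsilon_*=\epsilon$ in cases (i)–(iii), and $\epsilon_*=\epsilon\wedge\kappa$ in case (iv). Then $\epsilon_*>0$ and, for every partition $\pi$,*

$$
\big\|S^{\mathbf I}(\mathbb X^\pi)_{[0,T]}-S^{\mathbf I}(\mathbb X)_{[0,T]}\big\|_m\lesssim|\pi|^{\epsilon_*}.
$$

*Proof.* See Appendix A.2.

**Remark 2.4.** This gives the convergence asserted by LPV in all four cases, along any sequence with vanishing mesh. It also gives their rate, with the tail sum replaced by its first term, except in case (iv) with $\epsilon>\kappa$. For every such choice of parameters their rate is false and $\kappa$ is optimal, by Proposition 3.1.

### 2.2 Long-span asymptotics

Cut a process $\{\mathbf X_t,\ t\ge0\}$ into blocks $\mathbb X^n=\{\mathbf X_{(n-1)T,(n-1)T+t},\ t\in[0,T]\}$, and observe block $n\le N$ over a partition $\pi_{N,n}$. Set $|\Pi(N)|=\max_{n\le N}|\pi_{N,n}|$ and

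$$
\hat\phi_{\mathbf I}^{\Pi(N)}(T)=\frac1N\sum_{n=1}^NS^{\mathbf I}(\mathbb X^{n,\pi_{N,n}})_{[0,T]} .
$$

For the bias, the exponent $\epsilon$ needs no correction.

**Proposition 2.5.** *Under any of (i)–(iv), every partition $\pi$ satisfies*

$$
\big|\mathbb E[S^{\mathbf I}(\mathbb X^\pi)_{[0,T]}]-\phi_{\mathbf I}(T)\big|\lesssim|\pi|^\epsilon .
$$

*Proof.* See Appendix A.3.

**Theorem 2.6.** *Let $\{\mathbb X^n,\ n\ge1\}$ be stationary and ergodic, with $\mathbb X^1$ satisfying one of (i)–(iv).*

1. *If $|\Pi(N)|\to0$, then $\hat\phi_{\mathbf I}^{\Pi(N)}(T)\to\phi_{\mathbf I}(T)$ in $L^2$.*

2. *Suppose that $m>2$, that the strong mixing coefficients of the blocks satisfy $\sum_n\alpha_{\rm mix}(n)^{1-2/m}<\infty$, and that $\sqrt N|\Pi(N)|^\epsilon\to0$. Set*

$$
\Gamma_n=\mathrm{Cov}\big(S^{\mathbf I}(\mathbb X^1)_{[0,T]},S^{\mathbf I}(\mathbb X^{1+n})_{[0,T]}\big),\qquad\Sigma_{\mathbf I}=\Gamma_0+\sum_{n\ge1}(\Gamma_n+\Gamma_n^{\mathrm T}).
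$$

*If $\Sigma_{\mathbf I}$ is positive definite, then $\sqrt N\big(\hat\phi_{\mathbf I}^{\Pi(N)}(T)-\phi_{\mathbf I}(T)\big)\xrightarrow{\mathcal L}\mathcal N(0,\Sigma_{\mathbf I})$.*

*Proof.* See Appendix A.4.

**Remark 2.7.** This contains Theorem 2.10 of LPV, which requires refining partitions and has $\sum_{N'\ge N}|\Pi(N')|^\epsilon$ in place of $|\Pi(N)|^\epsilon$. We have written their covariance matrix in symmetric form.

## 3. Examples

**Brownian motion.** Case (ii) applies for every $p$, so the error is $\mathcal O(|\pi|^{1/2})$ at every level, in every $L^m$ and over every partition. Level two attains this order on uniform partitions, by (11) below with $A_t=t$.

**Brownian motion with a shifted Cantor clock.** The exponent $\kappa$ cannot be improved for any $\alpha\in(1/4,1/2)$ either.

**Proposition 3.1.** *Let $p\ge4$ and $1/4<\alpha<1/2$. There is a continuous martingale $\mathbb X$ in $\mathbb R^2$, with $T=2$, that satisfies (A$\alpha$), and satisfies (A$\beta$) and (A$\gamma$) for all $\beta$ and $\gamma$. It is canonical geometric, the dyadic partitions $\pi_n$ are signature-defining, and*

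$$
\big\|S^{(1,2)}(\mathbb X^{\pi_n})_{[0,T]}-S^{(1,2)}(\mathbb X)_{[0,T]}\big\|_2\gtrsim|\pi_n|^\kappa .
$$

*Proof.* See Appendix B.

Along dyadic partitions the rate stated by LPV is $\mathcal O(|\pi_n|^\epsilon)$. It therefore fails in case (iv) whenever $\epsilon>\kappa$ and $\mathbf I$ contains the word $(1,2)$. For instance, $m=k=2$, $\alpha=1/3$ and $\beta=\gamma=2$ give $\epsilon=1/3$ and $\kappa=1/6$. The discrepancy arises in their Appendix B.1.1, where a term with exponent $2\alpha-1/2$ is absorbed into one with the larger exponent $4\alpha-1$.

## 4. Conclusions

Comparing discrete signatures through their quotient reduces the four cases of the in-fill theorem to one martingale estimate. Only a moment bound and a one-sided conditional bound are needed. Two-sided conditioning and (A$\gamma$) serve only to bound the bias in case (iv), and that bound preserves the central limit theorem under its original hypotheses.

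## A. Proofs of Section 2

### A.1 Proof of Theorem 2.2

> ***Sketch of proof.*** *It suffices to insert at most one point in each interval of a partition. Step 1 bounds power sums of the new increments. Step 2 writes the change in the signature as an adapted sum of local errors. Step 3 bounds the quadratic errors by a martingale inequality, and all higher ones by the triangle inequality.*

We begin with two elementary lemmas. For $0<h\le T$, call $\rho'$ an *$h$-splitting* of a partition $\rho$ if it is obtained by choosing some intervals of $\rho$ of length at most $h$ and inserting one point in each.

**Lemma A.1.** *Let $F$ be a real function on partitions and let $C,\theta>0$. Suppose that $F(\rho')\le F(\rho)+Ch^\theta$ whenever $\rho'$ is an $h$-splitting of $\rho$. Then*

$$
F(\pi')\le F(\pi)+\frac{2C}{1-2^{-\theta}}|\pi|^\theta\qquad\text{for all }\pi\subseteq\pi'.
$$

*In particular, taking $\pi=\{0,T\}$, the function $F$ is bounded above.*

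*Proof.* Starting from $\pi$, we add points in rounds $n=0,1,\dots$. Call an interval of the current partition *unfinished* if its interior meets $\pi'$. Suppose that before round $n$ all unfinished intervals have length at most $h_n=2^{-n}|\pi|$, as is true for $n=0$.

In each unfinished $[s,t]$, let $u$ be the last point of $\pi'$ at or before the midpoint, and let $v$ be the next point of $\pi'$. Insert all the points $u$ and then all the points $v$, skipping those already present. These are two $h_n$-splittings. The interval $[u,v]$ is finished, and $[s,u]$ and $[v,t]$ have length at most $h_{n+1}$.

Each round adds a point, so we reach $\pi'$. The total increase of $F$ is at most $2C\sum_nh_n^\theta$. ∎

**Lemma A.2.** *Let $2\le q<\infty$, let $(\mathcal G_i)$ be a filtration, and let $\xi_1,\dots,\xi_L\in L^q$ be finite-dimensional random vectors, with $\xi_i$ being $\mathcal G_{i+1}$-measurable. Then, with a constant depending only on $q$ and the dimension,*

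$$
\Big\|\max_n\Big|\sum_{i\le n}\xi_i\Big|\Big\|_q\lesssim\sum_i\big\|\mathbb E[\xi_i\mid\mathcal G_i]\big\|_q+\Big\|\Big(\sum_i|\xi_i|^2\Big)^{1/2}\Big\|_q .
$$

*Proof.* When all $\mu_i=\mathbb E[\xi_i\mid\mathcal G_i]$ vanish, this is the inequality of Burkholder, Davis and Gundy (1972). In general, apply that inequality to $\xi_i-\mu_i$ and use $(\sum|\xi_i-\mu_i|^2)^{1/2}\le(\sum|\xi_i|^2)^{1/2}+\sum|\mu_i|$. ∎

Now let $\rho'$ be any $h$-splitting of any partition $\rho$. List the split intervals in order as $[s_i,t_i]$, with new points $u_i$, and set

$$
a_i=\mathbf X_{s_i,u_i},\qquad b_i=\mathbf X_{u_i,t_i},\qquad x_i=|a_i|+|b_i|,\qquad V_r=\Big(\sum_ix_i^r\Big)^{1/r}.
$$

We always apply Lemma A.2 with $\mathcal G_i=\mathcal F_{0,s_i}$, ending with $\mathcal F_{0,T}$. Since $\sum_i|t_i-s_i|^{1+\theta}\le Th^\theta$ for $\theta>0$, the hypotheses and Minkowski's inequality in $L^{p/r}$ give

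$$
\sum_i\|\mathbb E_{s_i}[a_i\otimes b_i]\|_{p/2}\lesssim h^{\beta-1},\qquad\|V_r\|_p\lesssim h^{\alpha-1/r}\quad(4\le r\le p). \tag{3}
$$

**Step 1: power sums.** We claim that

$$
\|V_2\|_p\lesssim1,\qquad\|V_4\|_p\lesssim h^{\kappa/2}. \tag{4}
$$

Let $Q(\rho)=\sum_{[s,t]\in\rho}|\mathbf X_{s,t}|^2$. Then $Q(\rho)-Q(\rho')=2\sum_i\operatorname{tr}(a_i\otimes b_i)$. By Lemma A.2 and (3),

$$
\|Q(\rho)-Q(\rho')\|_{p/2}\lesssim h^{\beta-1}+\|V_4\|_p^2\lesssim h^{\beta-1}+h^{2\alpha-1/2}.
$$

Both exponents are positive, so by Lemma A.1 the norm $\|Q(\cdot)\|_{p/2}$ is bounded over all partitions. As $V_2^2\le2Q(\rho')$, the first claim follows.

Next, $\lambda=p/(2p-4)\in(0,1]$ satisfies $\frac14=\frac{1-\lambda}2+\frac\lambda p$. Hölder's inequality gives $V_4\le V_2^{1-\lambda}V_p^\lambda$, and then

$$
\|V_4\|_p\le\|V_2\|_p^{1-\lambda}\|V_p\|_p^\lambda\lesssim h^{\lambda(\alpha-1/p)}=h^{\kappa/2}.
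$$

**Step 2: the quotient.** Write $Y_t=S(\mathbb X^{\rho'})_{[0,t]}$ and $Z_t=S(\mathbb X^\rho)_{[0,t]}$. By (1), $YZ^{-1}$ has the same value at both ends of an unsplit interval. Across $[s_i,t_i]$ it changes by $Y_{s_i}R_iZ_{s_i}^{-1}$, where $R_i=e^{a_i}e^{b_i}e^{-a_i-b_i}-1$. Summing and multiplying on the right by $Z_t$ yields

$$
Y_t-Z_t=\Big(\sum_{i:\,t_i\le t}Y_{s_i}R_iZ_{s_i}^{-1}\Big)Z_t,\qquad t\in\rho. \tag{5}
$$

Both $Y_{s_i}$ and $Z_{s_i}^{-1}$ are $\mathcal F_{0,s_i}$-measurable. Expanding the exponentials gives

$$
R_i^0=R_i^1=0,\qquad R_i^2=\tfrac12(a_i\otimes b_i-b_i\otimes a_i),\qquad|R_i^r|\lesssim x_i^r. \tag{6}
$$

Finally, the linear map $v_1\otimes\dots\otimes v_\ell\mapsto(-1)^\ell v_\ell\otimes\dots\otimes v_1$ is an isometry on each level. It sends $e^{z_1}\cdots e^{z_n}$ to its inverse $e^{-z_n}\cdots e^{-z_1}$ for any vectors $z_1,\dots,z_n$. Hence

$$
|(Z_t^{-1})^\ell|=|Z_t^\ell|. \tag{7}
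$$

**Step 3: induction on the level.** Put

$$
M_j(\rho)=\Big\|\max_{t\in\rho}|S^j(\mathbb X^\rho)_{[0,t]}|\Big\|_{p/j}.
$$

This is finite for each $\rho$ by (1) and (A$\alpha$), and $M_0=1$. Let $1\le j\le k$, and suppose that $M_0,\dots,M_{j-1}$ are bounded over all partitions. We show that

$$
\Big\|\max_{t\in\rho}|Y_t^j-Z_t^j|\Big\|_{p/j}\lesssim h^\eta, \tag{8}
$$

and that $M_j$ is bounded too.

By (6), level $j$ of (5) is the sum, over $r\ge2$ and $\ell_1+r+\ell_2+\ell_3=j$, of the terms

$$
\Big(\sum_{i:\,t_i\le t}\xi_i\Big)\otimes Z_t^{\ell_3},\qquad\xi_i=Y_{s_i}^{\ell_1}\otimes R_i^r\otimes(Z_{s_i}^{-1})^{\ell_2}.
$$

Here $\ell_1,\ell_2,\ell_3<j$. By Hölder's inequality and the bound on $M_{\ell_3}$, it suffices to bound $\max_n|\sum_{i\le n}\xi_i|$ in $L^q$, where $q=p/(j-\ell_3)\ge2$. Set $W=\max_i|Y_{s_i}^{\ell_1}||Z_{s_i}^{\ell_2}|$. The induction hypothesis gives $\|W\|_{p/(\ell_1+\ell_2)}\lesssim1$, and (7) gives $|\xi_i|\le W|R_i^r|$.

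- If $r\ge3$, the Cauchy–Schwarz inequality gives $\sum_ix_i^r\le V_{2r-4}^{r-2}V_4^2\le V_2^{r-2}V_4^2$. By Hölder's inequality and (4),
$$
\Big\|\sum_i|\xi_i|\Big\|_q\lesssim\|WV_2^{r-2}V_4^2\|_q\lesssim h^\kappa .
$$

- If $r=2$, the outer factors of $\xi_i$ come out of $\mathbb E_{s_i}$, so
$$
|\mathbb E_{s_i}\xi_i|\le W\,|\mathbb E_{s_i}[a_i\otimes b_i]|,\qquad\Big(\sum_i|\xi_i|^2\Big)^{1/2}\le WV_4^2 .
$$
Lemma A.2, Hölder's inequality, (3) and (4) give a bound of order $h^{\beta-1}+h^\kappa$.

This proves (8). At the new points we have $Y_{u_i}=Y_{s_i}e^{a_i}$ and $|a_i|\le V_4$, so

$$
\Big\|\max_i|Y_{u_i}^j-Y_{s_i}^j|\Big\|_{p/j}\le\sum_{r=1}^jM_{j-r}(\rho')\|V_4\|_p^r\lesssim h^{\kappa/2}.
$$

Together with (8), this gives $M_j(\rho')\le M_j(\rho)+Ch^{\eta/2}$. By Lemma A.1, $M_j$ is bounded, and the induction is complete.

To conclude, fix $\pi$ and let $F(\rho)=\|S^j(\mathbb X^\rho)_{[0,T]}-S^j(\mathbb X^\pi)_{[0,T]}\|_{p/j}$. By (8) and Lemma A.1, $F(\pi')\lesssim|\pi|^\eta$ for every $\pi'\supseteq\pi$. Comparing both $\pi$ and the partition $\pi_n$ of (2) with their union, we obtain

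$$
\big\|S^j(\mathbb X^\pi)_{[0,T]}-S^j(\mathbb X^{\pi_n})_{[0,T]}\big\|_{p/j}\lesssim|\pi|^\eta+|\pi_n|^\eta .
$$

Fatou's lemma, along an almost surely convergent subsequence in (2), finishes the proof. ∎

### A.2 Proof of Corollary 2.3

If $\alpha>1$, subdividing $[s,t]$ in (A$\alpha$) shows that all increments vanish. So let $\alpha\le1$. Since $\kappa=\alpha+(2\alpha-1)/(p-2)$ and $p\ge4$, we have $\kappa\ge\alpha\wedge(2\alpha-\frac12)$. As $p/j\ge m$ for $j\le k$, it remains to check that Theorem 2.2 applies with $\eta\ge\epsilon_*$.

- In case (i), Hölder's inequality gives (B$\beta$) with $\beta=2\alpha$, and $\kappa\ge\alpha\ge2\alpha-1$.
- In case (ii), the identity $\mathbb E_s[\mathbf X_{s,u}\otimes\mathbf X_{u,t}]=\mathbb E_s[\mathbf X_{s,u}\otimes\mathbb E_u\mathbf X_{u,t}]$ gives (B$\beta$) with $\beta=\alpha+\delta\ge3/2$, and $\kappa=1/2$.
- In cases (iii) and (iv), (A$\beta$) gives (B$\beta$), and $\beta-1\ge\epsilon$. In case (iii) we also have $\kappa\ge2\alpha-\frac12\ge3\alpha-1\ge\epsilon$. ∎

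### A.3 Proof of Proposition 2.5

Cases (i)–(iii) follow from Corollary 2.3. In case (iv), keep the notation of Appendix A.1 and write (5) at $t=T$ as

$$
Y_T-Z_T=\sum_iY_{s_i}\,\Delta_i\,(Z_{t_i}^{-1}Z_T),\qquad\Delta_i=e^{a_i}e^{b_i}-e^{a_i+b_i}. \tag{9}
$$

The factor $Z_{t_i}^{-1}Z_T$ involves only increments after $t_i$, so both outer factors are $\mathcal F_{0,s_i}\vee\mathcal F_{t_i,T}$-measurable. By Step 3 and (7), their level $\ell$ components are uniformly bounded in $L^{p/\ell}$.

Every monomial of $\Delta_i$ contains both $a_i$ and $b_i$. Up to a permutation of tensor factors, those of degrees two and three are the ones in (A$\beta$) and (A$\gamma$). Using (A$\alpha$) in degrees four and higher, we get

$$
\|\mathbb E_{s_i,t_i}[\Delta_i^r]\|_{p/r}\lesssim|t_i-s_i|^{1+\epsilon},\qquad2\le r\le k .
$$

Conditioning each summand of (9) and applying Hölder's inequality gives $|\mathbb E[Y_T^{\mathbf I}-Z_T^{\mathbf I}]|\lesssim h^\epsilon$.

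Now apply Lemma A.1 to $F(\rho)=|\mathbb E[S^{\mathbf I}(\mathbb X^\rho)_{[0,T]}-S^{\mathbf I}(\mathbb X^\pi)_{[0,T]}]|$. Passing through $\pi\cup\pi_n$ as before gives $F(\pi_n)\lesssim|\pi|^\epsilon+|\pi_n|^\epsilon$. Let $n\to\infty$, using Corollary 2.3. ∎

### A.4 Proof of Theorem 2.6

By (2), $S^{\mathbf I}(\mathbb X^1)_{[0,T]}$ is an almost sure limit of polynomials in the increments. It therefore equals $\Phi(\mathbb X^1)$ for a Borel map $\Phi$, and it lies in $L^m$ by Corollary 2.3. All blocks have the same law, so $S^{\mathbf I}(\mathbb X^n)_{[0,T]}=\Phi(\mathbb X^n)$. Thus

$$
\hat\phi_{\mathbf I}^{\Pi(N)}(T)=\frac1N\sum_{n=1}^N\Phi(\mathbb X^n)+\frac1N\sum_{n=1}^Ne_{N,n}, \tag{10}
$$

where the discretization error $e_{N,n}$ is a function of $\mathbb X^n$. By Corollary 2.3 and Proposition 2.5,

$$
\|e_{N,n}\|_m\lesssim|\Pi(N)|^{\epsilon_*},\qquad|\mathbb Ee_{N,n}|\lesssim|\Pi(N)|^\epsilon .
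$$

Part 1 follows from the first bound and the $L^2$ ergodic theorem.

For part 2 we use two classical results.

- *Davydov (1968).* If $\xi$ and $\xi'$ are real functions of two blocks at lag $n\ge1$, then $|\mathrm{Cov}(\xi,\xi')|\lesssim\alpha_{\rm mix}(n)^{1-2/m}\|\xi\|_m\|\xi'\|_m$.
- *Ibragimov (1962, Theorem 1.7).* Let $(\xi_n)$ be a centred stationary real sequence in $L^m$, $m>2$, with $\sum_n\alpha_{\rm mix}(n)^{1-2/m}<\infty$. Then the series $v=\mathbb E\xi_1^2+2\sum_{n\ge2}\mathbb E\xi_1\xi_n$ converges and, if $v>0$, $N^{-1/2}\sum_{n\le N}\xi_n\to\mathcal N(0,v)$ in law.

The first, applied coordinatewise, gives

$$
\mathbb E\Big|\frac1{\sqrt N}\sum_{n=1}^Ne_{N,n}\Big|^2\lesssim N|\Pi(N)|^{2\epsilon}+|\Pi(N)|^{2\epsilon_*}\Big(1+\sum_{n\ge1}\alpha_{\rm mix}(n)^{1-2/m}\Big)\to0 .
$$

The second, with the Cramér–Wold device, gives the stated normal limit for the first average in (10). ∎

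## B. Proof of Proposition 3.1

> ***Sketch of proof.*** *We run a Brownian motion on a clock that moves only on a randomly shifted Cantor set. A fixed interval rarely meets this set, which keeps the moments of increments small. Every realization still puts all of its time into few intervals, which keeps the missing areas large.*

Let $D=2\kappa\in(0,1)$ and $c=2^{-1/D}$. Let $\mathcal C\subset[0,1]$ be the symmetric Cantor set whose $n$th generation consists of $2^n$ intervals of length $c^n$. Let $G:\mathbb R\to[0,1]$ be the continuous distribution function that gives each of these intervals mass $2^{-n}$. For $0<h\le1$, the generation with $c^{n+1}<h\le c^n$ shows that:

- (a) an interval of length $h$ has mass at most $2\cdot2^{-n}\lesssim h^D$;
- (b) the closed $h$-neighbourhood of $\mathcal C$ has Lebesgue measure at most $3\cdot2^nc^n\lesssim h^{1-D}$.

Let $U$ be uniform on $[0,1]$, and let $\mathbf B$ be an independent planar Brownian motion. On $[0,2]$, define

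$$
A_t=G(t-U),\qquad\mathbf X_t=\mathbf B_{A_t},\qquad\mathcal F_{s,t}=\sigma(U,\ \mathbf X_{s,u}:u\in[s,t]).
$$

Then $A_0=0$, $A_2=1$, and $\mathbb X$ is a continuous martingale. The lifted linear interpolations of a continuous martingale converge in probability to its Stratonovich lift as the mesh vanishes, in $q$-variation for $2<q<3$ (Friz and Victoir, 2010, Chapter 14). Hence $\mathbb X$ is canonical geometric and the dyadic partitions are signature-defining.

Given $\mathcal F_{0,s}\vee\mathcal F_{t,T}$, the increments $\mathbf X_{s,u}$ and $\mathbf X_{u,t}$ are independent and centred. So the left sides of (A$\beta$) and (A$\gamma$) vanish.

For $h=t-s\le1$, (a) gives $A_{s,t}\lesssim h^D$, and (b) gives $\mathbb P(A_{s,t}>0)\lesssim h^{1-D}$. Therefore

$$
\mathbb E|\mathbf X_{s,t}|^p\lesssim\mathbb EA_{s,t}^{p/2}\lesssim h^{Dp/2+1-D}=h^{p\alpha}.
$$

For $h>1$ this bound is trivial, so (A$\alpha$) holds.

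For any partition $\pi$,

$$
S^{(1,2)}(\mathbb X)_{[0,T]}-S^{(1,2)}(\mathbb X^\pi)_{[0,T]}=\frac12\sum_{[s,t]\in\pi}\int_s^t\big(X^{(1)}_{s,r}\,\mathrm dX^{(2)}_r-X^{(2)}_{s,r}\,\mathrm dX^{(1)}_r\big).
$$

Itô's isometry, applied conditionally on $U$, gives

$$
\big\|S^{(1,2)}(\mathbb X)_{[0,T]}-S^{(1,2)}(\mathbb X^\pi)_{[0,T]}\big\|_2^2=\frac14\,\mathbb E\sum_{[s,t]\in\pi}A_{s,t}^2 . \tag{11}
$$

Let $\pi$ be uniform with mesh $h\le1$. Every interval with $A_{s,t}>0$ lies in the closed $h$-neighbourhood of $U+\mathcal C$. By (b), there are $\mathcal O(h^{-D})$ such intervals, uniformly in $U$. The increments $A_{s,t}$ sum to one, so the Cauchy–Schwarz inequality gives $\sum A_{s,t}^2\gtrsim h^D=h^{2\kappa}$. With (11), this proves the lower bound. ∎
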